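# The price of arbitrarily fast adaptation in linear control

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learning algorithm can destabilize a linear system even when every feedback gain it proposes is stabilizing. The usual remedy is to make the learner wait. We ask how much must be lost if it never waits. For a known, fully observed system with $n$ states, we study monitors that put each stabilizing gain into the loop at once, add only a feedforward correction, and are not told which output will be used to judge them. We prove that one such monitor keeps the worst-case $\ell_2$ amplification to *every* linear output within a factor $\sqrt{24n}$ of the largest value attained by the proposals as fixed controllers. The factor does not depend on the switching rate or on any time constant. It is optimal up to a constant: on one system with just two inputs, every such monitor loses a factor $\sqrt{\lfloor (n-1)/2\rfloor}$. With one input, in contrast, a factor of 3 is achievable in every dimension. Under small-gain conditions, we also give guarantees for unknown dynamics.

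## 1 Introduction

Controllers for safety-critical systems are usually certified one at a time: the gain is frozen, and one bounds how much the closed loop amplifies disturbances into each quantity of interest. These certificates can become worthless once a learning algorithm starts changing the gain. Ng and Kim [1] proposed leaving the learner arbitrary and placing a monitor between it and the system. Their monitor guarantees stability by rejecting proposals. However, it promises to accept a learner only if the learner changes slowly, and its bound on the state is exponential in the length of a look-back window. One would like to keep both the learner's speed and its certificates.

Earlier work gives parts of this. Classical frozen-time analysis assumes slow variation [2]. Recent schemes for online updates impose a dwell time [3], require the state to be small at each update [4], or charge the learner a system-dependent cost for each switch [5]. Hespanha and Morse [6] showed that suitably realized controllers can be switched arbitrarily without losing stability. Hencey and Alleyne [7] also preserve an $H_\infty$ bound, for a performance channel that is fixed when the switching scheme is designed. But a general-purpose monitor does not know what its learner is optimizing. For robustness, the relevant channel even depends on the unknown modeling error. To our knowledge, no earlier result preserves all such bounds at once, at any speed, with a loss depending only on the dimension.

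In this paper, we call the factor lost by a monitor its *price*, and find the order of the best worst-case price among monitors that never delay a stabilizing gain. For known dynamics with $n$ observed states and $m$ inputs, our results are as follows.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $m=1$ | $1$ | $3$ |
| $m\ge2$ | $\sqrt{\lfloor (n-1)/2\rfloor}$ | $\sqrt{24n}$ |
| Finite set of gains announced in advance | $\sqrt m$ (if $n\ge m^2$) | $1+2\sqrt m$ |

Thus a second actuator changes the problem qualitatively. The last two rows also separate learning from gain scheduling. With two inputs, the price is constant if the controllers are known beforehand, and grows like $\sqrt n$ if they are revealed online.

## 2 Preliminaries

We consider states $x_t\in\mathbb R^n$ and controls $u_t\in\mathbb R^m$ obeying
$$x_t=Ax_{t-1}+Bu_{t-1}+w_t,\qquad t=0,1,\dots, \tag{1}$$
where all signals vanish at negative times. The disturbances $w_t$ are arbitrary. A matrix is *stable* if its spectral radius is less than 1, and a gain $K$ is *stabilizing* if $D_K=A+BK$ is stable.

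As in [1], the learner is any map from past states and controls to gains of bounded norm. We fix $0<\epsilon<1$ and discard a proposal $K$ only if $D_K$ has spectral radius above $1-\epsilon$, in which case we keep the previous gain. The initial gain is assumed to pass this test. What remains is a sequence $K_0,K_1,\dots$ of stabilizing gains, which may change on every step. Our upper bounds hold for every such sequence, so it does not matter how the learner produces it.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A signal $y$ is identified with the series $y(\zeta)=\sum_t y_t\zeta^t$, and
$$\|y\|_{[T]}^2=\sum_{t\le T}|y_t|^2,\qquad \|y\|_2^2=\sum_t|y_t|^2,\qquad \langle y,y'\rangle=\sum_t y_t^\top y'_t .$$
For a matrix function analytic on the closed unit disk, $\|G\|_\infty=\max_{|\zeta|\le1}\|G(\zeta)\|$.

### 2.1 Stability and its price

An *output* is any signal $z_t=Cx_t+Fu_t$. Under a fixed stabilizing gain $K$ we have $z=G_Kw$, where
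$$G_K(\zeta)=(C+FK)(I-\zeta D_K)^{-1}.$$
So $\|G_K\|_\infty$ is the worst-case amplification from $w$ to $z$. We abbreviate $D_{K_t},G_{K_t}$ to $D_t,G_t$.

A *monitor* knows $A$ and $B$, and computes $u_t$ from $K_0,\dots,K_t$ and $x_0,\dots,x_t$. It is not told $C$ or $F$.

**Definition.** Let $\tau\le t$ be the last time at which the gain changed, or $0$ if it never has. A monitor is **prompt** if
$$u_t=K_tx_t+b_t, \tag{2}$$
where $b_t$ is determined by $t$, the gains $K_0,\dots,K_\tau$ and the states $x_0,\dots,x_{\tau-1}$. Its **price** is the least $\Lambda$ such that
$$\|z\|_{[T]}\le\Lambda\,\max_{t\le T}\|G_t\|_\infty\,\|w\|_{[T]} \tag{3}$$
for all outputs, all sequences of stabilizing gains, all disturbances and all $T$.

Thus a prompt monitor may plan a feedforward correction at each switch, but its feedback on new disturbances is exactly what the learner asked for.

Stability alone does not give a finite price. Take $A=0$, $B=I$, $z=x$, and switch once from
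$$K=\begin{bmatrix}0&a\\0&0\end{bmatrix}$$
to $K^\top$. Both gains have amplification at most $1+a$, and the monitor of [1] accepts the switch for every window of length at least 3. Yet a unit disturbance just before the switch produces a state of norm $a^2$.

In the other direction, a finite price yields bounded-input bounded-output (BIBO) stability, the guarantee of [1].

**Proposition 2.1:** *Let $1-\epsilon<\rho<1$, and take a monitor of finite price for the system $(A/\rho,B/\rho)$. Feed it $\rho^{-t}x_t$, and multiply its control at time $t$ by $\rho^t$. Then there is a constant $c$ such that $\sup_t|x_t|\le c\sup_t|w_t|$, whatever the learner does.*

**Proof.** The rescaled signals obey (1) for $(A/\rho,B/\rho)$, with disturbances $\rho^{-t}w_t$. The retained gains lie in a compact set on which $D_K/\rho$ is stable, so $\|(I-\zeta D_t/\rho)^{-1}\|_\infty\le\gamma$ for some fixed $\gamma$. Taking $z=x$ in (3) gives $|x_T|^2\le\Lambda^2\gamma^2\sum_{t\le T}\rho^{2(T-t)}|w_t|^2$. □

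## 3 Adapting without waiting

### 3.1 A monitor of price $O(\sqrt n)$

In the example above, the damage occurs when a state produced by one gain is handed to another. We can avoid this by leaving each disturbance with the gain that was in force when it arrived. The **superposition monitor** does the following for $t=0,1,\dots$

1. For each $s<t$, set $\xi_t^s=D_s\xi^s_{t-1}$.
2. Observe $x_t$, and set $\xi_t^t=x_t-\sum_{s<t}\xi_t^s$.
3. Apply $u_t=\sum_{s\le t}K_s\xi_t^s$.

This construction is a time-varying instance of system level synthesis [8], which has also been used for adaptive stabilization [9]. A similar device is known for time-varying filters [10]. Our contribution is the bound on its price.

By induction, $\xi_t^s=D_s^{t-s}w_s$. So (2) holds with $b_t=\sum_{s<\tau}(K_s-K_t)D_s^{t-s}w_s$, and the monitor is prompt. Moreover,
$$z(\zeta)=\sum_s\zeta^sG_s(\zeta)w_s. \tag{4}$$

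The triangle inequality applied to (4) loses a factor $\sqrt{T+1}$, and using the decay of the terms brings in their time constants. We will instead use the fact that each term is a rational function of low degree. Say that a vector-valued $f$ has *order at most $n$* if $f(\zeta)=C(I-\zeta D)^{-1}v$ for some real $C,v$ and some stable real $n\times n$ matrix $D$.

The next lemma is a form of one direction of Peller's theorem on trace-class Hankel operators [11]. We prove it directly, since we need vector values and an explicit constant.

**Lemma 3.1:** *Let $f$ have order at most $n$. Let $Y$ have real coefficients, be analytic on the closed unit disk, and satisfy $|Y(\zeta)|\le M/(1-|\zeta|)$ for $|\zeta|<1$. Then $|\langle f,Y\rangle|\le6nM\|f\|_\infty$.*

**Proof.** Restrict $D$ to the span of $v,Dv,D^2v,\dots$, and change basis so that $\sum_k(D^kv)(D^kv)^\top=I$. Any vector $\xi$ then equals $\sum_ka_kD^kv$, where $a_k=\xi^\top D^kv$ and $\sum_k a_k^2=|\xi|^2$. Hence $CD^j\xi=\sum_ka_kf_{j+k}$ is the $j$-th Fourier coefficient of $f(\zeta)\sum_ka_k\zeta^{-k}$. By Parseval's identity, $\sum_j|CD^j\xi|^2\le\|f\|_\infty^2|\xi|^2$. Summing over an orthonormal basis, and taking the trace in our normalization, gives
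$$\sum_k\|CD^k\|_F^2\le n\|f\|_\infty^2,\qquad\sum_k|D^kv|^2\le n, \tag{5}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Let $\mu$ be area measure on the disk, normalized to have mass 1. Distinct powers of $\zeta$ are orthogonal under every radial weight, and
$$\int|\zeta|^{2k}(1-|\zeta|^2)\,d\mu=\frac1{(k+1)(k+2)},\qquad 3\int|\zeta|^{2k}(1-|\zeta|^2)^2\,d\mu=\binom{k+3}{3}^{-1}.$$
Since $(I-\zeta D)^{-4}=\sum_k\binom{k+3}3\zeta^kD^k$, the second identity gives
$$\langle f,Y\rangle=3\int Y(\zeta)^*\,C(I-\zeta D)^{-4}v\;(1-|\zeta|^2)^2\,d\mu .$$
By hypothesis, $(1-|\zeta|^2)|Y(\zeta)|\le2M$. Therefore
$$
\begin{aligned}
|\langle f,Y\rangle|&\le6M\int\|C(I-\zeta D)^{-2}\|_F\;|(I-\zeta D)^{-2}v|\;(1-|\zeta|^2)\,d\mu\\
&\le6M\Big(\sum_k\tfrac{k+1}{k+2}\|CD^k\|_F^2\Big)^{1/2}\Big(\sum_k\tfrac{k+1}{k+2}|D^kv|^2\Big)^{1/2}.
\end{aligned}
$$
The last step uses Cauchy–Schwarz, the expansion $(I-\zeta D)^{-2}=\sum_k(k+1)\zeta^kD^k$, and the first identity. Now apply (5). □

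We also need the one-sided Hardy–Littlewood inequality [12]: for $a_s\ge0$,
$$M_s=\sup_{k\ge0}\frac{a_s+\dots+a_{s+k}}{k+1}\quad\text{satisfies}\quad\sum_sM_s^2\le4\sum_sa_s^2. \tag{6}$$
The following is our main estimate. Its proof expands a square and orders the cross terms, in the spirit of the Kolmogorov–Seliverstov argument for Fourier series [13].

**Lemma 3.2:** *If $f_0,\dots,f_T$ are functions of order at most $n$, then*
$$\Big\|\sum_{s=0}^T\zeta^sf_s\Big\|_2^2\le24n\sum_{s=0}^T\|f_s\|_\infty^2 .$$

**Proof.** Set $f_s=0$ for $s>T$, and let $a_s=\|f_s\|_\infty$ and $Y_s=\sum_{k\ge0}\zeta^kf_{s+k}$. For $|\zeta|=r<1$,
$$|Y_s(\zeta)|\le\sum_kr^ka_{s+k}=(1-r)\sum_kr^k(a_s+\dots+a_{s+k})\le\frac{M_s}{1-r}.$$
Since $\zeta Y_{s+1}=Y_s-f_s$, Lemma 3.1 gives
$$\|Y_s\|_2^2-\|Y_{s+1}\|_2^2=2\langle f_s,Y_s\rangle-\|f_s\|_2^2\le12n\,a_sM_s .$$
Summing over $s$ and using Cauchy–Schwarz and (6), we obtain $\|Y_0\|_2^2\le24n\sum_sa_s^2$. □

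**Theorem 3.3:** *For every system (1), the superposition monitor is prompt and has price at most $\sqrt{24n}$. With the learner screened as in Section 2, the closed loop is BIBO stable. Moreover, for every output and every stabilizing gain $K$,*
$$\|z-G_Kw\|_{[T]}^2\le48n\sum_{t\le T}\|(G_t-G_K)w_t\|_\infty^2. \tag{7}$$

**Proof.** Only the terms $s\le T$ of (4) affect $z_0,\dots,z_T$. For the price, apply Lemma 3.2 to $f_s=G_sw_s$. For (7), apply it to $f_s=(G_s-G_K)w_s$, which has order at most $2n$. The rescaling in Proposition 2.1 leaves this monitor unchanged, so that proposition gives BIBO stability. □

Inequality (7) says that if the proposals are close to a target controller on average, then the actual trajectory is close to the target's. It contains no term for the learner's movement.

Memory can be bounded if $\|D_t^H\|\le\theta<1$ for all $t$. Keep only the $H$ newest pieces. Then $v_t=\xi_t^t$ satisfies $v_t=w_t+D_{t-H}^Hv_{t-H}$, so $\|v\|_{[T]}\le\|w\|_{[T]}/(1-\theta)$. Also, $z=\sum_s\zeta^sG_sv_s-\zeta^H\sum_s\zeta^sG_sD_s^Hv_s$. Applying Lemma 3.2 to both sums gives price at most $\sqrt{24n}\,(1+\theta)/(1-\theta)$. In this variant, $b_t$ is fixed one step ahead instead of at the last switch.

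### 3.2 A converse with two inputs

One might hope that a cleverer monitor could cancel responses that are about to pile up. We now show that two inputs are enough to prevent this.

**Theorem 3.4:** *For every $n\ge3$ and $m\ge2$, there is a system on which every prompt monitor has price at least $\sqrt{\lfloor(n-1)/2\rfloor}$. This holds even if every proposed $D_t$ is nilpotent.*

Each new gain will act strongly in a direction that the output constructed so far cannot see. A similar idea separates dimensions one and two in scale-invariant online learning [14, 15]. Here the directions must depend on frequency, and we generate them by a three-term recurrence.

**Proof.** Let $N=\lfloor(n-1)/2\rfloor$. By padding with zero rows and columns, we may assume that $m=2$ and $n=2N+1$. The state consists of a scalar $\xi_t$, equal to the first coordinate of $w_t$, and a shift register. When its own coordinates are not disturbed, the register holds $u_{t-1},\dots,u_{t-N}$.

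*The gains.* Fix $\eta,\beta>0$. Given signs $\sigma_0,\dots,\sigma_{N-1}$, define row vectors of polynomials by
$$V_{-1}=(1,0),\qquad V_0=(0,1),\qquad V_{k+1}=\zeta V_k+\sigma_k\eta V_{k-1}. \tag{8}$$
Let $P_k(\zeta)$ be the $2\times2$ matrix with rows $\eta V_{k-1}$ and $V_k$. It has degree at most $k$ and depends only on $\sigma_0,\dots,\sigma_{k-1}$. We have $\det P_0=\eta$ and $\det P_{k+1}=-\sigma_k\eta\det P_k$, so $\det P_k$ is a nonzero constant. In particular, $P_k(0)$ is invertible. For $k<N$, let $K_k$ be the gain that chooses $u_t$ to solve
$$(P_ku)_t=(\beta\xi_t,\,0)^\top, \tag{9}$$
reading past controls from the register.

The closed-loop matrix is block triangular. Its diagonal blocks are $0$ and a block companion matrix $\Gamma$ with $\det(I-\zeta\Gamma)=\det P_k(\zeta)/\det P_k(0)=1$. So it is nilpotent.

*The output.* Let $z_t=\beta^{-1}(V_Nu)_t$, again reading past controls from the register. Suppose that $K_k$ is held fixed and only $\xi$ is disturbed. By (8) and (9), $V_ju=\beta h_j\xi$ for $j\ge k$, where
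$$h_k=0,\qquad h_{k+1}=\sigma_k,\qquad h_{j+1}=\zeta h_j+\sigma_j\eta h_{j-1}\quad(j>k).$$
Hence the first column of $G_k$ is $h_N$, and $\|h_N\|_\infty\le(1+\eta)^N$ by induction.

If only the register is disturbed, then $\xi=0$, and the states and controls do not depend on $\beta$. So the other columns of $G_k$ are proportional to $1/\beta$. There are finitely many choices of $k$ and of the signs, so we can fix $\beta$ such that, for all of them,
$$\|G_k\|_\infty\le(1+\eta)^N+\eta. \tag{10}$$

*The run.* At time $k=0,\dots,N-1$, the learner proposes $K_k$, which it can compute from the past states. The disturbance sets $\xi_k=\sigma_k$ and leaves the register alone. By (2) and (9),
$$(\eta V_{k-1}u)_k=\beta(\sigma_k+c_k),$$
where $\beta c_k$ is the first coordinate of $P_k(0)b_k$. The number $c_k$ is determined by $\sigma_0,\dots,\sigma_{k-1}$, so we may choose $\sigma_k$ with $\sigma_kc_k\ge0$. Then (8) gives
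$$(V_{k+1}u)_k=(V_ku)_{k-1}+\beta(1+\sigma_kc_k)\ge(V_ku)_{k-1}+\beta .$$
Since $(V_0u)_{-1}=0$, we get $z_{N-1}\ge N$, whereas $\|w\|_{[N-1]}=\sqrt N$. By (10), the price is at least $\sqrt N/((1+\eta)^N+\eta)$. The system does not depend on $\eta$ or $\beta$, so we may let $\eta\to0$. □

The proof uses only that $b_t$ is chosen before $x_t$ is seen. Randomization does not help, since independent uniform signs give $\mathbb E\,z_{N-1}=N$.

A bounded delay does not make the price dimension-free either. Suppose the monitor may wait $L$ steps before using a new gain. Replace $\zeta$ by $\zeta^{L+1}$ in (8), lengthen the register accordingly, and hold each gain for $L+1$ steps, disturbing only the last of them. The same proof gives the bound $\sqrt{\lfloor(n-1)/(2L+2)\rfloor}$.

### 3.3 One input, and other dimension-free cases

We now give a second monitor, which re-plans its response to old disturbances at each switch. We use the Youla parameterization (see, e.g., [16]). Write $u_t=K_0x_t+q_t$, so that
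$$z=G_0w+Wq,\qquad W=F+\zeta G_0B. \tag{11}$$
A fixed gain $K$ corresponds to $q=Q_Kw$, where $Q_K=(K-K_0)(I-\zeta D_K)^{-1}$. Thus $WQ_K=G_K-G_0$. The monitor does not know $W$, but each proposal reveals directions in which $W$ cannot be large. Write $Q_t=Q_{K_t}$.

An *envelope* is a sequence of bounded measurable functions $\Sigma_t$ from the unit circle to the positive semidefinite $m\times m$ matrices, satisfying
$$\Sigma_t\succeq\Sigma_{t-1},\qquad\Sigma_t\succeq Q_tQ_t^* .$$
We require that $\Sigma_t$ be determined by $K_0,\dots,K_t$, and change only when the gain does.

Let $|a|_\Sigma^2$ be the least $c\ge0$ with $aa^*\preceq c\Sigma$. It equals $a^*\Sigma^+a$ on the range of $\Sigma$, where $\Sigma^+$ is the pseudoinverse, and is infinite elsewhere. It can only decrease when $\Sigma$ increases. For $a$ in the range of $\Sigma$, and for $QQ^*\preceq\Sigma$, the definition gives
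$$|Wa|^2\le\|W\Sigma W^*\|\,|a|_\Sigma^2,\qquad|Qv|_\Sigma\le|v|. \tag{12}$$

For a real square-summable sequence $p=(p_0,p_1,\dots)$, let $\mathcal E_t(p)$ be the mean of $|p(\zeta)|^2_{\Sigma_t(\zeta)}$ over the unit circle. The sequences with $\mathcal E_t(p)<\infty$ form a Hilbert space $\mathcal H_t$ with squared norm $\mathcal E_t$. Indeed, $\mathcal E_t(p)$ dominates a positive multiple of $\|p\|_2^2$, so Cauchy sequences converge in $\ell_2$, and then in $\mathcal H_t$ by Fatou's lemma. The same domination shows that each coefficient $p_k$ is continuous on $\mathcal H_t$.

The **planning monitor** starts with the plan $p=0$, and does the following for $t=0,1,\dots$

1. If the gain has just changed, replace $p$ by the minimizer of $\mathcal E_t$ among sequences that agree with $p$ before time $t$.
2. Observe $x_t$, compute $w_t$ from (1), and add $\zeta^tQ_tw_t$ to $p$.
3. Apply $u_t=K_0x_t+q_t$, with $q_t=p_t$.

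**Lemma 3.5:** *For any envelope, the planning monitor is well defined and prompt. For every real rational matrix $W$ with $m$ columns and no poles in the closed unit disk,*
$$\|Wq\|_{[T]}^2\le\sup_{|\zeta|=1}\|W\Sigma_TW^*\|\cdot\|w\|_{[T]}^2 .$$

**Proof.** We show by induction that $\mathcal E_t(p)\le\|w\|_{[t]}^2$ at the end of step $t$. Let $\tau\le t$ be the time of the last switch, and let $p'$ be the plan after item 1 at time $\tau$, with $p'=0$ if $\tau=0$. Since $\mathcal E_\tau\le\mathcal E_{\tau-1}$, the previous plan lies in $\mathcal H_\tau$. So the minimization is over a nonempty closed affine subspace, $p'$ exists, and $\mathcal E_\tau(p')\le\|w\|^2_{[\tau-1]}$. By minimality, $p'$ is orthogonal to every element of $\mathcal H_\tau$ that vanishes before time $\tau$.

At the end of step $t$, the plan is $p'+Q_\tau w'$, where $w'=\sum_{s=\tau}^t\zeta^sw_s$. The second term vanishes before time $\tau$, and $\mathcal E_\tau(Q_\tau w')\le\|w'\|_2^2$ by (12). Since $\mathcal E_t=\mathcal E_\tau$, Pythagoras' theorem gives
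$$\mathcal E_t(p)\le\|w\|^2_{[\tau-1]}+\|w'\|_2^2=\|w\|_{[t]}^2 .$$

Coefficients of the plan never change after they have been applied. So the plan at time $T$ agrees with $q$ up to time $T$, and $\|Wq\|_{[T]}\le\|Wp\|_2$. The stated bound now follows from (12).

For promptness, split the trajectory up to time $t$ into two parts. One is driven by $w'$ and $q=Q_\tau w'$, and satisfies $u=K_\tau x$. The other, with state $x'$, is driven by $w_0,\dots,w_{\tau-1}$ and $q=p'$, and is known before $x_\tau$ is seen. Hence (2) holds with $b_t=(K_0-K_\tau)x'_t+p'_t$. □

It remains to choose a small envelope. Part (b) below uses the optimal design of Kiefer and Wolfowitz [17]. Part (c) applies, at each frequency, the streaming ellipsoid update and determinant argument of Makarychev, Manoj and Ovsiankin [18].

**Theorem 3.6:** *Let $\delta=\max_{t\le T}\|G_t-G_0\|_\infty$. In each case below, there is a prompt monitor that meets the stated bound for all outputs, disturbances, stabilizing proposals and horizons.*

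*(a) If $m=1$, then $\|z-G_0w\|_{[T]}\le\delta\|w\|_{[T]}$. In particular, the price is at most 3.*

*(b) If the monitor is given a finite set $\mathcal K$ of stabilizing gains containing every $K_t$, then*
$$\|z\|_{[T]}\le(1+2\sqrt m)\max_{K\in\mathcal K}\|G_K\|_\infty\,\|w\|_{[T]} .$$

*(c) For any $m$ and any parameter $\alpha>0$, with $R=\max(\alpha,\max_{t\le T}\|Q_t\|_\infty)$,*
$$\|z-G_0w\|^2_{[T]}\le\big(\alpha^2\|W\|_\infty^2+4m\delta^2\log(R/\alpha)\big)\|w\|_{[T]}^2 .$$

**Proof.** By (11) and Lemma 3.5, it suffices to bound $\|W\Sigma_TW^*\|$ at each point of the circle.

(a) Take the scalar envelope $\Sigma_t=\max_{s\le t}Q_sQ_s^*$. Then $\|W\Sigma_TW^*\|=\max_{s\le T}\|WQ_s\|^2\le\delta^2$. The price follows since $\delta\le2\max_{t\le T}\|G_t\|_\infty$.

(b) At each $\zeta$, consider the vectors $a=Q_K(\zeta)v$ with $K\in\mathcal K$ and $v\in\mathbb C^n$, $|v|\le1$. Let their span have dimension $r\le m$. Among convex combinations of the matrices $aa^*$, let $X$ maximize the determinant on this span. The maximizer is unique, so it is continuous in $\zeta$ away from the finitely many points where $r$ drops.

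Differentiating $\log\det((1-\lambda)X+\lambda aa^*)$ at $\lambda=0$ gives $|a|_X^2\le r$ for every such $a$. Hence $\Sigma_t=mX$ is an envelope. By convexity,
$$\|WXW^*\|\le\max_{K\in\mathcal K}\|WQ_K\|^2\le4\max_{K\in\mathcal K}\|G_K\|_\infty^2 .$$

(c) Let $\Sigma_0=\alpha^2I$. Given $\Sigma=\Sigma_{t-1}$, diagonalize $\Sigma^{-1/2}Q_tQ_t^*\Sigma^{-1/2}=\sum_i\lambda_ie_ie_i^*$, put $a_i=\sqrt{\lambda_i}\,\Sigma^{1/2}e_i$, and set
$$\Sigma_t=\Sigma^{1/2}\Big(\sum_i\max(1,\lambda_i)e_ie_i^*\Big)\Sigma^{1/2}=\Sigma+\sum_{\lambda_i>1}(1-1/\lambda_i)\,a_ia_i^* .$$
This is continuous in $\zeta$ and defines an envelope. Since $a_ia_i^*\preceq Q_tQ_t^*$, we have $|a_i|\le R$ and $|Wa_i|\le\delta$. Let $my$ be the sum of all the weights $1-1/\lambda_i$ used up to time $T$. Then
$$\|W\Sigma_TW^*\|\le\alpha^2\|W\|_\infty^2+my\delta^2,\qquad\operatorname{tr}\Sigma_T\le m\alpha^2+myR^2 .$$
Also $\det\Sigma_T\ge\alpha^{2m}e^{my}$, because $\log\lambda\ge1-1/\lambda$. The arithmetic-geometric mean inequality now gives $e^y-1\le yR^2/\alpha^2$. Since $e^y-1\ge ye^{y/2}$, we conclude that $y\le4\log(R/\alpha)$. □

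The order $\sqrt m$ in (b) is necessary. In the proof of Theorem 3.4, store the last $m-1$ values of $m$ inputs, which takes at most $m^2$ states in all. Let $K_k$ apply $\beta\xi_t$ to input $k$, for $0\le k<m$, and take $z_t=\beta^{-1}\sum_k\sigma_k(u_{t-m+1+k})_k$. These gains do not depend on the signs, and each has amplification $1+O(1/\beta)$. The same run gives $z_{m-1}\ge m$ with $\|w\|_{[m-1]}=\sqrt m$.

Part (c) explains why the gains in Theorem 3.4 are badly scaled. When the scales involved span a known range, the loss grows only like the square root of $m$ times the logarithm of that range.

## 4 Applications

### 4.1 Unknown dynamics

Because our monitors need not know the output, their guarantees apply to an output that nobody knows, namely the modeling error.

First suppose that the monitor has no model. With each gain $K_t$, the learner supplies a stable matrix $\hat D_t$, its prediction of $A+BK_t$. We run the superposition monitor with $\hat D_s$ in place of $D_s$. The predictions may jump arbitrarily, and need not come from a common model.

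**Theorem 4.1:** *Let $\Delta_t=(A+BK_t-\hat D_t)(I-\zeta\hat D_t)^{-1}$, and suppose that $\|\Delta_t\|_\infty\le1/(10\sqrt n)$ for all $t$. Then every $K_t$ is stabilizing, and (3) holds on the true system with $\Lambda=11\sqrt n$.*

**Proof.** We have $I-\zeta D_t=(I-\zeta\Delta_t)(I-\zeta\hat D_t)$, which is invertible on the closed disk. So $D_t$ is stable. The predicted response $\hat G_t=(C+FK_t)(I-\zeta\hat D_t)^{-1}$ equals $G_t(I-\zeta\Delta_t)$, and hence $\|\hat G_t\|_\infty\le1.1\|G_t\|_\infty$.

Let $v_t=\xi_t^t$. From (1) and the definition of the monitor,
$$v=w+\zeta\sum_s\zeta^s\Delta_sv_s,\qquad z=\sum_s\zeta^s\hat G_sv_s .$$
Applying Lemma 3.2 to the first sum gives $\|v\|_{[T]}\le\|w\|_{[T]}+\frac12\|v\|_{[T]}$, so $\|v\|_{[T]}\le2\|w\|_{[T]}$. Applying it to the second completes the proof. □

For a fixed controller, the usual small-gain test is $\|\Delta_t\|_\infty<1$. So a margin of $10\sqrt n$ in this test replaces every assumption on the speed of learning.

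With one input and a fixed model, no margin is needed. Run the monitor of Theorem 3.6(a) for a model $(A,B)$ on a true system $(A',B')$, and assume that $K_0$ stabilizes both. Define
$$S=(I-\zeta D_0)\big(I-\zeta(A'+B'K_0)\big)^{-1},\qquad\Xi=\zeta(SB'-B).$$
Here $\Xi$ is the dual Youla parameter of the true system, and $\|\Xi Q_K\|_\infty<1$ is the standard small-gain test for a fixed gain $K$ [16]. The monitor knows neither $S$ nor $\Xi$.

**Theorem 4.2:** *In this setting, suppose that each $K_t$ stabilizes the model and that $\|\Xi Q_t\|_\infty\le\theta<1$. Then, with $G_t$ computed on the model, (3) holds on the true system with $\Lambda=3\|S\|_\infty/(1-\theta)$.*

**Proof.** The monitor infers the disturbances $v_t=x_t-Ax_{t-1}-Bu_{t-1}$, and the trajectory is exactly that of the model driven by $v$. Substituting the true dynamics gives $v=Sw+\Xi q$. Lemma 3.5 with $W=\Xi$ gives $\|\Xi q\|_{[T]}\le\theta\|v\|_{[T]}$. Thus $\|v\|_{[T]}\le\|S\|_\infty\|w\|_{[T]}/(1-\theta)$, and Theorem 3.6(a) completes the proof. □

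### 4.2 Partial observations

In the aircraft example of [1], the learner changes an estimator as well as a gain. To cover this case, let the disturbance enter (1) as $Ew_t$, and suppose we observe only $y_t=C_yx_t+Jw_t$, with all system matrices known. The proposals are now stabilizing linear controllers with at most $n_c$ states, and $G_t$ is the closed-loop map from $w$ to $z$ under the $t$-th.

Assume that the steady-state Kalman filter for unit white $w$ is stable and has nonsingular innovation covariance. Let $\hat x$ be its estimate and $r$ its normalized innovation. Neither $r$ nor $x-\hat x$ depends on the controls, and $r=Uw$ for a stable $U$ with $UU^*=I$ on the circle.

The filter equations form a model that generates $\hat x$ and $y$ from $u$ and the observed signal $r$. For each $s$, simulate controller $s$ on this model, driven by the single impulse $r_s$, and apply the sum of the resulting controls. If $\hat G_s$ is the map from $r$ to $C\hat x+Fu$ under controller $s$, then
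$$z-G_0w=\sum_s\zeta^s(\hat G_s-\hat G_0)r_s,\qquad G_s-G_0=(\hat G_s-\hat G_0)U.$$
Since $UU^*=I$, we have $\|\hat G_s-\hat G_0\|_\infty=\|G_s-G_0\|_\infty$ and $\|r\|_{[T]}\le\|w\|_{[T]}$. Each function $(\hat G_s-\hat G_0)r_s$ has order $O(n+n_c)$. So Lemma 3.2 gives (3) with $\Lambda=O(\sqrt{n+n_c})$.

## 5 Discussion

For known linear dynamics, a learner does not have to be slowed down for its frozen-time $H_\infty$ certificates to remain useful. They all survive arbitrary switching up to a factor of order $\sqrt n$. For prompt monitors this order is optimal from two inputs onward, and with one input it drops to a constant.

Our sharp results concern $\ell_2$ amplification. For peak amplification we have proved boundedness, but have not found the optimal factor. The planning monitor solves an infinite-dimensional least-squares problem at each switch, and we have not analyzed finite approximations to it. The guarantees for unknown dynamics assume small-gain conditions that the monitor does not itself verify. Finally, our lower bound weakens by a factor of about $\sqrt{L+1}$ when the monitor may wait $L$ steps, and we do not know whether waiting can really save that much.
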